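# The order limit of monotonic tracking systems with time delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a plant has complex zeros near the positive real axis, a controller that adds no zeros needs many closed-loop poles to track a step monotonically. A time delay supplies infinitely many poles. We determine how many they are worth, for retarded loops and strictly proper single-input single-output plants of order $n_{\rm o}$ with at least two zeros. A controller of order $n_c\ge n_{\rm o}-1$ with $q$ freely chosen delays achieves monotonic tracking if and only if a delay-free loop with $(q+1)(n_c+n_{\rm o})$ poles does, and the fastest decay rates coincide. If instead the plant has a dead time and $n_c\ge n_{\rm o}$, the equivalent number of poles in the limit of vanishing dead time is $2n_c+1$, rather than $n_c+n_{\rm o}$. A small dead time can therefore make an infeasible problem feasible.

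**Index Terms.** Monotonic tracking, time-delay systems, quasi-polynomials, external positivity, B-splines.

## I. Introduction

Some performance limits bind every controller, while others bind only controllers of a given complexity. A limit of the second kind depends on how complexity is counted, and it might disappear when a new component is allowed in the loop. This paper studies one such limit, the order needed for monotonic tracking, and one such component, the time delay.

### A. The order limit in monotonic tracking

A linear plant can be made to follow a step monotonically exactly when it has no real non-negative zeros [2]. Taghavian [1] quantified this for two-parameter controllers that add no closed-loop zeros. Feasibility then depends only on the plant zeros and the number $n$ of closed-loop poles, and it is decided by the roots of one explicit polynomial. For a single pair of zeros $u\pm iv$ with $u>0$, the condition is $n>2+u^2/v^2$.

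The restriction vanishes as $n\to\infty$. Since a loop with a delay has infinitely many poles, it is natural to ask whether a delay removes the order limit and, if not, how many poles it is worth. The method of [1] moves the poles one or two at a time onto a common real point. This is not possible with delays, where finitely many coefficients govern the whole spectrum.

### B. The role of time delays

Delayed differences can imitate derivatives and thereby stabilize a plant [3]. Kharitonov, Niculescu, Moreno and Michiels [4] found necessary conditions for such stabilization by repeatedly differentiating the characteristic function, a device that we borrow.

In single-delay retarded equations, a real root of the largest possible multiplicity is dominant, and the characteristic function then factors through a Kummer function [5], [6]. A first-order equation with two delays is treated in [7]. These results concern the spectrum. They do not control the sign of a response, which also depends on the plant zeros. Non-overshooting and monotonic PI tunings have been characterized for pure-delay and first-order dead-time plants [8], [9], but these plants have no zeros. We know of no earlier extension of the order limit in [1] to systems with delays.

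### C. Contributions

We keep the structure of [1], in which the controller adds no zeros, and consider retarded loops with point delays.

1. A stable quasi-polynomial has positive coefficients in a B-spline basis (Theorem 1). This takes the place of moving the poles.
2. For any values of the delays, the loop is worth at most $D$ poles, where $D$ is the number of coefficients of its normalized characteristic function. For the plants of Assumption 1 and $n_c\ge n_{\rm o}-1$, suitable delays attain this bound exactly (Theorem 2 and Corollary 1).
3. For one prescribed delay whose term has at most $n/2$ coefficients, the design reduces to a search over one real parameter (Theorem 3).
4. For a plant with dead time and a delay-free controller of order $n_c\ge n_{\rm o}$, the loop is worth at most $2n_c+1+n_{\rm o}+m$ poles, where $m$ is the number of zeros. It is worth $2n_c+1$ poles in the limit of vanishing dead time (Theorem 4).

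### D. Organization

Section II formulates the problem, and Section III settles its feasibility. Section IV derives the resulting limitations, and Section V concludes. The technical lemmas are proved in the Appendix.

### E. Notation

The closed right half-plane is $\mathbb C_+$, and $\|f\|=\sup_{\mathbb C_+}|f|$. A function is called real if it is real on the real axis. The coefficient of $s^i$ in a polynomial $B$ is $[B]_i$. The divided difference of $f$, with repeated knots allowed, is $[x_0,\dots,x_i]f$.

We write $\mathcal P$ for the set of Laplace transforms, convergent for $s>0$, of non-negative measures on $[0,\infty)$. These are the completely monotone functions on $(0,\infty)$. The set $\mathcal P$ contains $1/s$. It is closed under sums, products, dilations of $s$, and finite pointwise limits on $(0,\infty)$ [10, Ch. XIII].

## II. Monotonic tracking control with delays

### A. Problem statement

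The plant is $B(s)/A_{\rm o}(s)$, where $B(s)=\prod_{i=1}^m(s-z_i)$ and $\deg A_{\rm o}=n_{\rm o}$. Its gain is absorbed in the controller.

**Assumption 1.** The polynomials $B$ and $A_{\rm o}$ are real, monic and coprime, and $2\le m<n_{\rm o}$.

This assumption holds throughout. With fewer than two zeros, the test in [1] does not depend on the order.

Given delays $0=\tau_0<\tau_1<\dots<\tau_q$, the controller is
$$G(s)U(s)=K_cR(s)-F(s)Y(s),\qquad F=\sum_{j=0}^qF_je^{-s\tau_j},\quad G=\sum_{j=0}^qG_je^{-s\tau_j}.\tag{1}$$
Here $U$, $Y$ and $R$ are the input, output and reference. The real polynomial $G_0$ is monic of degree $n_c$. The others satisfy $\deg F_j\le n_c$ for all $j$, and $\deg G_j<n_c$ for $j\ge1$. Thus (1) uses $n_c$ integrators and delayed copies of the plant's input and output. The case $q=0$ is the controller of [1].

The closed-loop transfer function is $H=K_cB/\Delta$, where
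$$\Delta(s)=A_{\rm o}G+BF=\sum_{j=0}^qP_j(s)e^{-s\tau_j}.\tag{2}$$
We say that a real quasi-polynomial $\sum_jP_je^{-s\tau_j}$ has *type* $(n;d_1,\dots,d_q)$, where $1\le d_j\le n$, if $P_0$ is monic of degree $n$ and $\deg P_j<d_j$ for $j\ge1$. Its number of free coefficients is
$$D=n+d_1+\dots+d_q,$$
known as the Pólya–Szegő degree [6, §2.1]. Every controller (1) gives the type $(n;n,\dots,n)$ with $n=n_c+n_{\rm o}$. Smaller values of $d_j$ describe restricted uses of the delays.

The *decay rate* $\sigma(\Delta)$ is the largest real part of a root of $\Delta$. It is attained, because every right half-plane contains finitely many roots. We call $\Delta$ stable if $\sigma(\Delta)<0$.

**Problem 1.** Given $\alpha\ge0$, find a controller (1) such that $\sigma(\Delta)<-\alpha$, the step response of $H$ is monotonic, and $H(0)=1$.

### B. An equivalent problem

**Problem 2.** Given $\alpha\ge0$ and a type with $n>m$, find $\Delta$ of this type such that $\sigma(\Delta)<-\alpha$ and $B/\Delta\in\mathcal P$.

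**Lemma 1.** Every solution of Problem 1 gives a solution of Problem 2 with $n=n_c+n_{\rm o}$. If $n_c\ge n_{\rm o}-1$, every solution of Problem 2 with this $n$ arises in this way.

*Proof.* A solution of Problem 1 has $0\not\equiv H\in\mathcal P$. Letting $s\to+\infty$ shows that $K_c>0$, so $B/\Delta\in\mathcal P$.

Conversely, choose $F_j$ of degree less than $n_{\rm o}$ with $BF_j\equiv P_j \pmod{A_{\rm o}}$, and put $G_j=(P_j-BF_j)/A_{\rm o}$. Since $\deg BF_j\le 2n_{\rm o}-2<n$, the degree constraints in (1) hold. The gain $K_c=\Delta(0)/B(0)$ is positive, because its reciprocal is the integral of a non-zero, non-negative impulse response. ∎

### C. The delay-free test

For an integer $\nu>m$, the transformed numerator of [1] is
$$\tilde B_{\nu,\alpha}(s)=\sum_{i=0}^m\frac{B^{(i)}(-\alpha)}{i!\,(\nu-1-i)!}\,s^i .$$
The impulse response of $B(s-\alpha)/s^\nu$ is $t^{\nu-1}\tilde B_{\nu,\alpha}(1/t)$. We use the abbreviation
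$$\mathrm T(\nu,\alpha):\qquad \tilde B_{\nu,\alpha}\ \text{has no root in }[0,\infty).$$
By [1, Corollary 2], this condition decides Problem 2 for polynomials $\Delta$ of degree $\nu$. We need it in the following form.

**Lemma 2** (cf. [1]). Condition $\mathrm T(\nu,\alpha)$ implies $\mathrm T(\nu,\beta)$ for some $\beta>\alpha$. It holds if and only if $B(s-\beta)/s^\nu\in\mathcal P$ for some $\beta>\alpha$.

*Proof.* The leading coefficient of $\tilde B_{\nu,\alpha}$ is positive and independent of $\alpha$. Positivity on $[0,\infty)$ therefore survives a small increase of $\alpha$. This gives the first claim and the "only if" part.

Conversely, put $\epsilon=\beta-\alpha$. Then $B(s-\alpha)/(s+\epsilon)^\nu$ has an impulse response $h\ge0$ that is positive for small $t>0$. Hence $B(-\alpha)>0$. Multiplying by $(1+\epsilon/s)^\nu$ gives $t^{\nu-1}\tilde B_{\nu,\alpha}(1/t)\ge\nu\epsilon\int_0^th>0$ for $t>0$. ∎

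In particular, $\mathrm T(\nu,\alpha)$ persists when $\nu$ increases or $\alpha$ decreases. Let $n^\star$ be the least $\nu$ satisfying $\mathrm T(\nu,0)$, with $n^\star=\infty$ if there is none. For $\nu\ge n^\star$, the fastest delay-free decay rate is
$$\sigma^\star(z,\nu)=-\sup\{\alpha:\mathrm T(\nu,\alpha)\}.$$

## III. Feasibility

### A. Stable quasi-polynomials

List the *knots* of a type in decreasing order, $x_0\ge x_1\ge\dots\ge x_D$, with $\tau_j$ repeated $d_j$ times and $0$ repeated $n+1$ times. Taking divided differences in $x$, define
$$\phi_i(s)=(-1)^i\,i!\,[x_0,\dots,x_i]\,e^{-sx}=s^iM_i(s).\tag{3}$$
By the Hermite–Genocchi formula [11],
$$M_i(s)=\mathbb E\,e^{-s(\lambda_0x_0+\dots+\lambda_ix_i)},$$
where $\lambda$ is uniformly distributed on the unit simplex. Thus $M_i$ is the Laplace transform of a normalized B-spline, or of a point mass if the knots coincide. In particular, $M_i\in\mathcal P$ and $M_i(0)=1$.

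The functions $\phi_i$ lie in the $(D+1)$-dimensional space of sums $\sum_jP_je^{-s\tau_j}$ with $\deg P_0\le n$ and $\deg P_j<d_j$. They form a basis, because $\phi_i$ vanishes at the origin to order exactly $i$.

We need a Gauss–Lucas inequality of the kind underlying [4].

**Lemma 3.** Let $f$ be a real entire function without zeros in $\mathbb C_+$. If $f'/f$ and $e^{-Ts}f(-s)/f(s)$ are bounded on $\mathbb C_+$, then $\operatorname{Re}(f'/f)\ge-T/2$ there.

*Proof.* See Appendix A. ∎

A monic stable polynomial has positive coefficients. The next theorem extends this fact.

**Theorem 1.** If $\Delta$ is stable and has type $(n;d_1,\dots,d_q)$, then $\Delta=\sum_{i=0}^Dc_i\phi_i$ with every $c_i>0$. Consequently,
$$\Delta(s)/s^D\in\mathcal P.\tag{4}$$

*Proof.* Put $\Delta_0=\Delta$ and $\Delta_{i+1}=\Delta_i'+x_i\Delta_i$. Define the functional
$$\mu(f)=\sum_j\big(P_j(-d/dx)f\big)(\tau_j).$$
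Then $\Delta_i(s)=\mu\big(e^{-sx}\prod_{l<i}(x_l-x)\big)$. The value $\mu(f)$ depends only on the Hermite interpolant of $f$ at the knots. By Newton's formula, the interpolant of $e^{-sx}$ is
$$\sum_{i=0}^D\frac{\phi_i(s)}{i!}\prod_{l<i}(x_l-x).$$
Applying $\mu$ gives $c_i=\Delta_i(0)/i!$.

The operator $d/ds+x_i$ lowers the degree of the polynomial multiplying $e^{-sx_i}$ and raises no other degree. Hence, for $i\le D-n$, the delays in $\Delta_i$ are at most $x_i$, and its delayed terms have degree less than $n$. Its undelayed term has degree $n$ and a positive leading coefficient.

Suppose that $i<D-n$ and $\Delta_i$ has no zeros in $\mathbb C_+$. Then $|\Delta_i(s)|/(1+|s|)^n$ is bounded away from zero on $\mathbb C_+$. Lemma 3 applies with $T=x_i>0$ and gives
$$\operatorname{Re}(\Delta_{i+1}/\Delta_i)\ge x_i/2>0 .$$
By induction, $\Delta_0,\dots,\Delta_{D-n}$ have no zeros in $\mathbb C_+$. They are positive for large real $s$, and hence at $s=0$.

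Finally, $\Delta_{D-n}$ is a stable polynomial of degree $n$, and the remaining $\Delta_i$ are its first $n$ derivatives. These are also positive at the origin. Therefore all $c_i>0$, and $\Delta/s^D=\sum_ic_iM_i/s^{D-i}\in\mathcal P$. ∎

For example, $\Delta=s+p+ke^{-s\tau}$ has $(c_0,c_1,c_2)=(p+k,\ 1+p\tau,\ \tau/2)$.

### B. Coalesced poles

Theorem 1 will show that a loop is worth at most $D$ poles. To attain this number we use $\phi_D$, which has $D$ roots at one point. We must then ensure that its infinitely many other roots spoil neither stability nor monotonicity.

For $a$ knots at $1$ and $b$ knots at $0$, the last function $M_i$ is the Kummer function
$$W_{a,b}(s)=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\int_0^1t^{a-1}(1-t)^{b-1}e^{-st}\,dt={}_1F_1(a;a+b;-s).$$
For integers $1\le a<b$, it has no zeros in $\mathbb C_+$ [6, Proposition 2.10(b)].

**Lemma 4.** Let $1\le a<b$ be integers and $W=W_{a,b}$.

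- (i) The function $(1+|s|)^a|W(s)|$ is bounded above and away from zero on $\mathbb C_+$.
- (ii) The function $Z=W_{a,b+1}/W$ is bounded on $\mathbb C_+$, and $\operatorname{Re}Z\ge1/2$ there.
- (iii) If $b\ge a+2$, then $a/s+W'/W\in\mathcal P$ and $1/(s^aW)\in\mathcal P$.

*Proof.* See Appendix B. ∎

When the delays have very different sizes, $M_D$ is nearly a product of such functions, uniformly in frequency.

**Lemma 5.** For every type and every $\eta>0$, there are delays $0<\tau_1<\dots<\tau_q<\eta$ such that
$$M_D(s)=(1+E(s))\prod_{j=1}^qW_{d_j,b_j}(\tau_js),\qquad \|E\|<\eta,$$
where $b_j=n+1+d_1+\dots+d_{j-1}$.

*Proof.* See Appendix C. ∎

Such products preserve the positivity certified by the delay-free test.

**Lemma 6.** Suppose that $\mathrm T(\nu,\beta)$ holds. Fix integers $1\le a_j<b_j$ with $b_j\ge a_j+2$ for $j\ge2$ and $\sum_ja_j\le\nu-m-3$. Let
$$\Psi_l(s)=(1+E_l(s))\prod_{j=1}^qW_{a_j,b_j}(\tau_{j,l}s),$$
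where $E_l$ is real and holomorphic on $\mathbb C_+$, $\|E_l\|\to0$ and $\tau_{j,l}\to0^+$. Then $B(s-\beta)/(s^\nu\Psi_l(s))\in\mathcal P$ for all large $l$.

*Proof.* See Appendix D. ∎

### C. The feasibility condition

**Theorem 2.** Fix a type with $n>m$.

- (a) If Problem 2 is feasible for some values of the delays, then $\mathrm T(D,\alpha)$ holds.
- (b) If $n\ge m+3$ and $\mathrm T(D,\alpha)$ holds, then Problem 2 is feasible for suitable delays, which can be taken arbitrarily small.

*Proof.* (a) Let $\Delta$ be a solution, and choose $\beta$ with $\alpha<\beta<-\sigma(\Delta)$. Then $\Delta(s-\beta)$ is stable and has the same type. The shift multiplies the impulse response by $e^{\beta t}$, so (4) gives
$$\frac{B(s-\beta)}{s^D}=\frac{B(s-\beta)}{\Delta(s-\beta)}\cdot\frac{\Delta(s-\beta)}{s^D}\in\mathcal P .$$
Lemma 2 now gives $\mathrm T(D,\alpha)$.

(b) Choose $\beta>\alpha$ such that $\mathrm T(D,\beta)$ holds, and apply Lemma 5 with $\eta\to0$. The resulting functions $M_D$ satisfy the hypotheses of Lemma 6 with $\nu=D$ and $a_j=d_j$. Indeed, $b_1=n+1>d_1$, $b_j\ge n+2\ge d_j+2$ for $j\ge2$, and $\sum_jd_j=D-n\le D-m-3$.

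For small $\eta$, therefore, $M_D$ has no zeros in $\mathbb C_+$ and $B(s-\beta)/\phi_D(s)\in\mathcal P$. By Lemma 4(i), $\phi_D(s)$ is comparable to $s^n$ as $s\to+\infty$. Hence a positive multiple of $\phi_D(s+\beta)$ has the required type. It solves Problem 2 with decay rate $-\beta$. ∎

## IV. Fundamental limitations

### A. Controller order and number of delays

Under Assumption 1, the inequality $n_c\ge n_{\rm o}-1$ implies $n\ge2m+1\ge m+3$. Lemma 1 and Theorem 2, with all $d_j=n$, give the following result.

**Corollary 1.** Let $n_c\ge n_{\rm o}-1$. A controller (1) with $q$ freely chosen delays achieves monotonic tracking if and only if
$$(q+1)(n_c+n_{\rm o})\ge n^\star.\tag{5}$$
In that case, the infimum of the achievable decay rates is $\sigma^\star\big(z,(q+1)(n_c+n_{\rm o})\big)$.

Each delay is thus worth exactly as many poles as there are integrators in the loop.

**Example 1** (Plants with two zeros). Let the zeros be $u\pm iv$ with $u,v>0$. By [1, Examples 4 and 5], condition (5) and the fastest decay rate become
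$$\frac uv<\sqrt{(q+1)n-2},\qquad \sigma^\star=u-v\sqrt{(q+1)n-2}.$$
A third-order plant with zeros $10\pm i$ has $n^\star=103$. The minimum controller order is $100$ without delays and $49$ with one delay. A second-order controller succeeds with $20$ suitable delays. It fails with $19$, whatever their values. □

### B. A prescribed delay

Theorem 2(b) chooses the delays. For a prescribed delay, coalescing the poles remains optimal if the delayed term has sufficiently low degree. This extends [1, Lemma 4].

**Theorem 3.** Fix $\tau>0$ and a type $(n;d)$ with $n>m$ and $2d\le n$. Problem 2 is feasible with this delay if and only if, for some $\beta>\alpha$,
$$\frac{B(s)}{(s+\beta)^{n+d}\,W_{d,n+1}(\tau(s+\beta))}\in\mathcal P.\tag{6}$$

*Proof.* The denominator in (6) is $\phi_D(s+\beta)$, whose decay rate is $-\beta$. This proves sufficiency.

For necessity, we first show that $\phi_i/\phi_D\in\mathcal P$ for every $i$. If $i\le n$, Lemma 4(iii) gives
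$$\frac{\phi_i}{\phi_D}=\frac{M_i(s)}{s^{n-i}}\cdot\frac1{s^dW_{d,n+1}(\tau s)}\in\mathcal P .$$
If $i>n$, then $x_i=0$, so differentiating (3) gives $\phi_i'=i\phi_{i-1}$. Moreover, $\phi_i=s^iW_{d,i+1-d}(\tau s)$, where $i+1-d\ge d+2$. Lemma 4(iii) therefore yields $\phi_{i-1}/\phi_i=\phi_i'/(i\phi_i)\in\mathcal P$. Multiplying consecutive ratios covers the remaining indices.

Now let $\Delta$ be a solution and $\alpha<\beta<-\sigma(\Delta)$. By Theorem 1, $\Delta(s-\beta)/\phi_D(s)\in\mathcal P$. Shifting back and multiplying by $B/\Delta$ gives (6). ∎

The proof shows that (6) holds for every positive $\beta<-\sigma(\Delta)$. The fastest decay rate can thus be located by bisection over $\beta$.

### C. Dead time in the plant

Now let the plant be $e^{-s\tau}B/A_{\rm o}$, and let the controller (1) have no delays. Then
$$H=\frac{K_cBe^{-s\tau}}{\Delta},\qquad \Delta=A_{\rm o}G+BFe^{-s\tau}.\tag{7}$$
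As before, Problem 1 amounts to $\sigma(\Delta)<-\alpha$ and $B/\Delta\in\mathcal P$. The type is $(n_c+n_{\rm o};\,n_c+m+1)$, but only
$$N=2n_c+1$$
parameters are free.

To study small $\tau$, put $x=\tau s$. Let $\mathcal Q$ be the space of real functions $Q=Q_0(x)+Q_1(x)e^{-x}$ with $\deg Q_0\le n_c+n_{\rm o}$ and $\deg Q_1\le n_c+m$. In this subsection, $x^iM_i(x)$ denotes its basis (3) for unit delay. Let $\mathcal Q_\tau$ be the subspace on which $Q(\tau s)=A_{\rm o}G+BFe^{-s\tau}$ for some polynomials $F,G$ of degree at most $n_c$. It has dimension $N+1$.

**Lemma 7.** Let $n_c\ge n_{\rm o}$, $a=n_c-n_{\rm o}+1$ and $b=n_c-m+1$. Along a sequence $\tau\to0^+$, suppose that $Q^\tau\in\mathcal Q_\tau$ converges to $Q$, and that $Q^\tau(\tau s)=O(\tau^N)$ locally uniformly in $s\in\mathbb C$. Then $Q$ is a constant multiple of $x^NW_{a,b}(x)$.

*Proof.* See Appendix E. ∎

**Theorem 4.** Consider Problem 1 for the loop (7).

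- (a) For every $n_c$ and every $\tau>0$, feasibility implies $\mathrm T(N+n_{\rm o}+m,\alpha)$.
- (b) If $n_c\ge n_{\rm o}$ and $\mathrm T(N,\alpha)$ holds, the problem is feasible for all sufficiently small $\tau>0$.
- (c) If $n_c\ge n_{\rm o}$ and $\tilde B_{N,\alpha}$ takes a negative value on $[0,\infty)$, it is infeasible for all sufficiently small $\tau>0$.

If $n_c\ge n_{\rm o}$ and $N\ge n^\star$, the infimum of the achievable decay rates tends to $\sigma^\star(z,2n_c+1)$ as $\tau\to0^+$.

*Proof.* Part (a) is Theorem 2(a).

(b) Choose $\beta>\alpha$ such that $\mathrm T(N,\beta)$ holds. Form $\mathcal Q_\tau$ from the shifted polynomials $A_{\rm o}(s-\beta)$ and $B(s-\beta)$. By counting dimensions, some $Q^\tau\in\mathcal Q_\tau$ vanishes at the origin to order at least $N$. We may normalize it so that
$$Q^\tau=\sum_{i\ge N}\gamma_i(\tau)\,x^iM_i(x),\qquad\max_i|\gamma_i(\tau)|=1 .$$
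By Lemma 7, every limit point of $Q^\tau$ is a non-zero multiple of $x^NW_{a,b}$. We can therefore renormalize to $\gamma_N=1$ for small $\tau$, and then $Q^\tau\to x^NW_{a,b}$.

Since $N-a=n_c+n_{\rm o}$, Lemma 4(i) shows that $x^iM_i/(x^NW_{a,b})$ is bounded on $\mathbb C_+$ for each $i\ge N$. Hence
$$Q^\tau(\tau s)=\tau^Ns^NW_{a,b}(\tau s)(1+E_\tau(s)),\qquad\|E_\tau\|\to0 .$$
In particular, for small $\tau$, the polynomial $G$ has degree exactly $n_c$ and a positive leading coefficient. Lemma 6 applies because $a<b$ and $a\le N-m-3$. Shifting back and making $G$ monic gives a solution with decay rate $-\beta$.

(c) By shifting, assume that $\alpha=0$. Suppose that solutions exist along a sequence $\tau\to0^+$. By Theorem 1, positive multiples of their characteristic functions have the form
$$\Delta^\tau(s)=\sum_ic_i(\tau)s^iM_i(\tau s),\qquad c_i(\tau)>0,\quad\sum_ic_i(\tau)=1 .$$
Along a subsequence the $c_i(\tau)$ converge. Then $\Delta^\tau$ converges locally uniformly to a non-zero polynomial $A$ with non-negative coefficients. Since $B/\Delta^\tau\in\mathcal P$, we have $B/A\in\mathcal P$.

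We claim that $k=\deg A\le N$. Otherwise, put $\Lambda=\max_ic_i(\tau)\tau^{-i}$ and $Q^\tau(x)=\Delta^\tau(x/\tau)/\Lambda$. The largest coordinate of $Q^\tau$ equals one, so a subsequence converges to some $Q\ne0$. Since $1/\Lambda=O(\tau^k)$, we have $Q^\tau(\tau s)=O(\tau^k)$, and $Q$ vanishes at the origin to order at least $k>N$. This contradicts Lemma 7.

Therefore $B/s^N=(B/A)(A/s^N)\in\mathcal P$. This means that $\tilde B_{N,0}\ge0$ on $[0,\infty)$, contrary to the hypothesis.

For the last statement, (b) bounds the upper limit by $\sigma^\star(z,N)$. If rates below $-\alpha$ are achievable along a sequence $\tau\to0^+$, then (c) gives $B(s-\alpha)/s^N\in\mathcal P$. By Lemma 2, $\sigma^\star(z,N)\le-\alpha$, which bounds the lower limit. ∎

At $\tau=0$ the loop has only $n_c+n_{\rm o}<2n_c+1$ poles, so the limitation can be discontinuous in the dead time.

**Example 2.** The third-order plant with zeros $10\pm i$ needs a controller of order $100$ when it has no dead time. With any sufficiently small positive dead time, the minimum order is exactly $51$. No dead time, of any length, allows an order below $49$. □

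## V. Conclusion

For controllers that add no zeros, the order limit of monotonic tracking survives in retarded loops with point delays. It is governed by the number of coefficients of the characteristic function, even though that function has infinitely many roots. With freely chosen delays and $n_c\ge n_{\rm o}-1$, the exact condition is (5). A small plant dead time can nearly halve the required controller order.

The designs that attain these limits use short delays and large gains, and we make no claim about their robustness. For prescribed delays, the necessary conditions always apply, but we obtained an exact criterion only under the hypothesis of Theorem 3.

## Appendix

### A. Proof of Lemma 3

The function $\Theta(s)=e^{-Ts}f(-s)/f(s)$ is bounded and holomorphic on $\mathbb C_+$, and it has modulus one on the imaginary axis. By the Phragmén–Lindelöf principle, $|\Theta|\le1$. On the axis, therefore,
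$$0\ge\operatorname{Re}(\Theta'/\Theta)=-T-2\operatorname{Re}(f'/f).$$
The inequality extends to $\mathbb C_+$ because $\operatorname{Re}(f'/f)$ is bounded and harmonic. □

### B. Proof of Lemma 4

By (3), $s^{a+b-1}W=R_0+R_1e^{-s}$, where $\deg R_0\le b-1$ and $\deg R_1\le a-1<b-1$. The integral defining $W$ gives
$$s^aW\to\Gamma(a+b)/\Gamma(b),\qquad -sW'/W\to a\qquad(s\to+\infty).\tag{8}$$
Hence $\deg R_0=b-1$. Since $W$ has no zeros in $\mathbb C_+$, this proves (i).

The same representation shows that $W'(s)$ and $e^{-s}W(-s)$ are $O((1+|s|)^{-a})$ on $\mathbb C_+$. Lemma 3 thus applies with $T=1$. The integral also gives $Z=\frac{a+b}{b}(1+W'/W)$, which proves (ii).

For (iii), put $\chi=-W'/W$. We show that $\operatorname{Re}\chi\ge0$ by expressing it through an average of squares, in the spirit of [13]. Let $p=a+b$ and $V(s)=W(-s)$, and define
$$\Pi=WV,\qquad S=(WV'-W'V)/2 .$$
Both functions are even, and $S(i\omega)=|W(i\omega)|^2\operatorname{Re}\chi(i\omega)$. Write $\Pi_j$ and $S_j$ for their coefficients of $s^{2j}$. Ramanujan's product formula [12, §4.3], valid for all real $a,b>0$, states that
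$$\Pi_j=\frac{(a)_j(b)_j}{(p)_j\,(\frac p2)_j\,(\frac{p+1}2)_j\,j!\,4^j},$$
where $(x)_j$ is the rising factorial.

Kummer's equation reads $sW''+(p+s)W'+aW=0$, and correspondingly $sV''+(p-s)V'-aV=0$. Together they give $sS'+pS=s\Pi'/2+a\Pi$. Consequently,
$$S_j=\frac{a+j}{p+2j}\,\Pi_j=\frac ap\,\theta_j\,\Pi_j^0,\qquad\theta_j=\frac{(a+1)_j(b)_j}{(\frac p2)_j(\frac p2+1)_j},$$
where $\Pi^0(s)=W_{p/2,p/2}(s)W_{p/2,p/2}(-s)$.

A standard argument (cf. [14]) shows that $\theta_j$ is a moment sequence. Summing Frullani's integral $\log(x/y)=\int_0^\infty(e^{-yu}-e^{-xu})\,du/u$ gives
$$\log\theta_j=-\int_0^\infty(1-e^{-ju})\,\kappa(u)\,du,\qquad
\kappa(u)=\frac{e^{-(a+1)u}+e^{-bu}-e^{-pu/2}-e^{-(p/2+1)u}}{u(1-e^{-u})}.$$
Since $b\ge a+2$, we have $a+1\le p/2<p/2+1\le b$, and the outer and inner pairs have the same sum. Thus $\kappa$ is integrable, and it is non-negative by convexity. Hence $\theta_j=\mathbb Ee^{-jX}$ for a compound Poisson variable $X\ge0$ with jump intensity $\kappa$. Summing the absolutely convergent series gives
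$$S(i\omega)=\frac ap\,\mathbb E\,\big|W_{p/2,p/2}(i\omega e^{-X/2})\big|^2\ge0 .$$

By Poisson's formula, every real bounded holomorphic function $f$ on $\mathbb C_+$ satisfies
$$f(s)=\int_0^\infty\frac{s}{s^2+\omega^2}\,\rho(d\omega),\qquad\rho(d\omega)=\frac2\pi\operatorname{Re}f(i\omega)\,d\omega,\qquad s>0.\tag{9}$$
For $f=\chi$, the measure $\rho$ is non-negative. Its mass is $a$, by (8) and monotone convergence. So $a/s-\chi$ is the transform of $\int(1-\cos\omega t)\,\rho(d\omega)\ge0$, which is the first claim in (iii).

For the second claim we use logarithmic complete monotonicity, as in [15]. The positive function $g=1/(s^aW)$ satisfies $-g'=(a/s-\chi)g$. Leibniz's rule and induction give $(-1)^kg^{(k)}\ge0$ on $(0,\infty)$ for all $k$, so $g\in\mathcal P$. □

### C. Proof of Lemma 5

We use induction on $q$, simultaneously for all $n$, and assume that $\eta<1$. For $q=1$, the formula holds with $E=0$.

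Let $q\ge2$ and $k=n+d_1$. Apply the induction hypothesis, with $\eta/2$, to the type $(k;d_2,\dots,d_q)$. This fixes $\tau_2,\dots,\tau_q$. Let $M^\tau$ be the function $M_D$ of the original type with $\tau_1=\tau$. Then $M^0$ is the function supplied by the induction hypothesis. With $W=W_{d_1,n+1}$, it suffices to prove that
$$\frac{M^\tau(s)}{M^0(s)\,W(\tau s)}\to1\quad\text{uniformly on }\mathbb C_+\text{ as }\tau\to0^+.\tag{10}$$
For $|s|\le1$ this follows from continuity, since $M^0$ has no zeros in $\mathbb C_+$.

For $|s|\ge1$, split the knots into two groups. The group $Y$ consists of $y_0=\dots=y_n=0$ and $y_{n+1}=\dots=y_k=\tau$. The group $X$ contains the rest. Let $\Omega_X$ and $\Omega_Y$ be the monic polynomials with these roots. The residue formula and Leibniz's rule for divided differences [11] give
$$[X,Y]f=\sum_{i=0}^k[y_0,\dots,y_i]f\cdot[y_i,\dots,y_k]\frac1{\Omega_X}+[X]\frac f{\Omega_Y}.$$
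With $f=e^{-sx}$, this becomes
$$s^DM^\tau(s)=\sum_{i=0}^k\gamma_i(\tau)s^iV_i(\tau s)+\sum_{j\ge2}\sum_{i<d_j}\gamma_{ij}(\tau)s^ie^{-s\tau_j}.\tag{11}$$
Here $V_i=1$ for $i\le n$ and $V_i=W_{i-n,n+1}$ for $i>n$, so $V_k=W$. All coefficients are continuous at $\tau=0$, where (11) also holds.

For $i<k$, the function $V_i/W-1$ vanishes at the origin. By Lemma 4(i), its modulus on $\mathbb C_+$ is therefore at most $C(|s|+|s|^{k-i})$. It follows that
$$|s|^{i-k}\,\big|V_i(\tau s)/W(\tau s)-1\big|\le2C\tau\qquad(|s|\ge1,\ \tau\le1).$$
This estimate also covers the delayed terms in (11), for which $i<n$ and $|e^{-s\tau_j}|\le1$. Dividing (11) by $s^kW(\tau s)$ shows that
$$s^{D-k}\big(M^\tau(s)/W(\tau s)-M^0(s)\big)\to0$$
uniformly for $s\in\mathbb C_+$ with $|s|\ge1$. On this set, $|s^{D-k}M^0(s)|$ is bounded away from zero, by the induction hypothesis and Lemma 4(i). This proves (10). □

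### D. Proof of Lemma 6

Replace $B(s)$ by $B(s-\beta)$, so that $\beta=0$. Let $Z=W_{a_1,b_1+1}/W_{a_1,b_1}$. By Lemma 4(ii), the function
$$f_l(s)=Z(\tau_{1,l}s)/(1+E_l(s))$$
is bounded and has non-negative real part on $\mathbb C_+$ for large $l$. By (9), $f_l/s^2$ is the transform of $\int(1-\cos\omega t)\,\omega^{-2}\rho(d\omega)\ge0$. Lemma 4(iii) now shows that
$$\frac{f_l(s)}{s^2}\cdot\frac1{s^{a_1}W_{a_1,b_1+1}(\tau_{1,l}s)}\prod_{j\ge2}\frac1{s^{a_j}W_{a_j,b_j}(\tau_{j,l}s)}=\frac1{s^{2+\sum a_j}\Psi_l(s)}\in\mathcal P .$$
Hence $1/(s^{\nu-m-1}\Psi_l)\in\mathcal P$. For $0\le i\le m$, the impulse response $g_{l,i}$ of $s^{i-\nu}/\Psi_l$ is therefore non-negative and non-decreasing. We must show that
$$h_l=\sum_{i=0}^m[B]_i\,g_{l,i}\ge0 .$$

*Small times.* Since $g_{l,i-1}$ is the integral of $g_{l,i}$, we have $g_{l,i}(t)\le t^{m-i}g_{l,m}(t)$. Choose $t_0>0$ with $\sum_{i<m}|[B]_i|\,t_0^{m-i}\le1$. Then $h_l\ge0$ on $[0,t_0]$, and $t_0$ does not depend on $l$.

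*All other times.* Suppose that $h_l(t_l)<0$ along a subsequence. We may assume that $t_l\to t_*\in[t_0,\infty]$. The non-decreasing function $t\mapsto t_l^{\,i+1-\nu}g_{l,i}(t_lt)$ has the Laplace transform $s^{i-\nu}/\Psi_l(s/t_l)$. This tends to $s^{i-\nu}$ for every $s>0$, because $t_l\ge t_0$.

By the continuity theorem for Laplace transforms [10, XIII.1], these functions converge at every continuity point of the limit $t^{\nu-1-i}/(\nu-1-i)!$. Evaluating at $t=1$ gives
$$t_l^{1-\nu}h_l(t_l)\to\sum_{i=0}^m\frac{[B]_i\,(1/t_*)^{i}}{(\nu-1-i)!}=\tilde B_{\nu,0}(1/t_*)>0,$$
where $1/\infty=0$. This is a contradiction. □

### E. Proof of Lemma 7

Put $r=n_{\rm o}+m$, so that $r\le N$. By Cauchy's estimates, the $j$th Taylor coefficient of $Q^\tau$ is $O(\tau^{N-j})$. Thus $Q$ vanishes at the origin to order at least $N$.

Let $L_\tau(s)$ be the remainder of $Q_0^\tau(\tau s)$ modulo $A_{\rm o}B$. It depends linearly on the Hermite data of $Q_0^\tau(\tau s)$ at the roots of $A_{\rm o}B$. At the roots of $A_{\rm o}$, these data vanish. At the roots of $B$, they equal the data of $Q^\tau(\tau s)$, which are $O(\tau^N)$. Hence the coefficients of $L_\tau$ are $O(\tau^N)$. Since $\deg L_\tau<r\le N$, we get $L_\tau(x/\tau)\to0$.

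The polynomial $L_\tau(x/\tau)$ is the remainder of $Q_0^\tau(x)$ modulo the monic polynomial $\tau^r(A_{\rm o}B)(x/\tau)$, which tends to $x^r$. Therefore $x^r$ divides $Q_0$. It also divides $Q_1$, because $Q$ vanishes to order at least $r$.

It follows that $Q/x^r$ lies in the space associated with $b$ knots at $0$ and $a$ knots at $1$. It vanishes at the origin to order at least $N-r=a+b-1$. In the basis (3) of that space, only its last coordinate can be non-zero. Thus $Q/x^r$ is a multiple of $x^{a+b-1}W_{a,b}(x)$. □
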